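\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\prf}{\noindent{\bf Proof. }}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\large
{\bf LANDAU--MONTEL BOUNDS OF OPTIMAL ORDER IN GENERALIZED BASES WITH BOUNDED ZEROS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a basis of monic polynomials of degrees $0,1,2,\dots$, subject only to the condition that their zeros lie in $|z|\le\sigma$. Add $k\ge1$ higher terms to an expansion of degree $p\ge1$ whose coefficients have Cauchy radius $\rho$. We prove that $p$ zeros of the sum lie in $|z|\le Ck(\rho+p\sigma)$, whatever the degrees and coefficients of the added terms. Here $C$ is an absolute constant, and apart from its value the radius is optimal over the class of all such bases. Eigenvalue bounds follow for matrix polynomials whose coefficients are simultaneously triangularizable or whose degrees are additively separated. Without some such hypothesis the matrix statement is false.
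\vskip 0.15cm
{\bf AMS(MOS) subject classification :} 12D10, 15A18, 30B10, 30C15
\end{abstract}

\section{Introduction}
\label{introduction}

A matrix polynomial in a generalized basis is an expression
\[
P(z)=A_nq_n(z)+\dots+A_1q_1(z)+A_0q_0(z)\;,
\]
in which the $A_j$ are complex $m\times m$ matrices and $q_j$ is a scalar polynomial of degree $j$, which we take to be monic. Its finite eigenvalues are the zeros of $\det P$, so that the case $m=1$ concerns the zeros of an ordinary polynomial.

Melman~\cite{Melman}, extending scalar results in~\cite{RS}, enclosed these eigenvalues in disks around the zeros of the $q_j$ (Theorem~\ref{melman} below). His theorem requires an inequality that links consecutive basis polynomials. It also uses every coefficient, and the disks become infinite as $A_n$ becomes singular. One expects, however, that the terms of low degree hold some eigenvalues in a bounded region no matter what the higher terms are. We ask how large that region is, and what must be assumed about the basis.

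For scalar polynomials in the power basis this is the Landau--Montel problem. Following work of Landau~\cite{Landau}, Fej\'er~\cite{Fejer} showed that $1+z+\sum_{i=1}^k b_iz^{n_i}$, with $n_i>1$, always has a zero in $|z|\le k+1$. Montel~\cite{Montel} showed that when $k$ higher monomials are added to a polynomial of degree $p$, there are $p$ zeros whose moduli are bounded independently of those monomials. Explicit radii were found by Van Vleck~\cite{VanVleck}, Biernacki~\cite{Biernacki} and others; see~\cite[Chapter~VIII]{Marden}. Fej\'er's argument uses the fact that $z\,d/dz-n$ removes the term $z^n$ and only rescales the other terms. A general basis has no such differential operator.

The closest earlier result for added terms other than monomials is Biernacki's theorem on two summands~\cite{Biernacki}. If $f_0$ and $f_1$ have degrees $p<n$ and all their zeros in $|z|\le\sigma$, then $f_0+bf_1$ has $p$ zeros in $|z|\le\sigma(n+p)/(n-p)$. Linear combinations were studied further by Jankowski~\cite{Jankowski}, Rubinstein~\cite{Rubinstein} and Zedek~\cite{Zedek}, and Makai and Tur\'an~\cite{MakaiTuran} treated trinomials in the Hermite basis. We know of no earlier bound, for an arbitrary number of general summands, that is independent of both their degrees and their coefficients.

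We obtain such a bound in every basis whose zeros are bounded. No relation between different basis polynomials is needed, and the radius is linear in the number of added terms, as in Fej\'er's theorem. The proof also extends two results on sparse series, the lower bound of Dobrowolski and Smyth~\cite{DS} for the Mahler measure and the gap theorem of Fej\'er and Biernacki, to series in which no coefficient has to vanish.

We first collect a definition and three known theorems. Matrix norms are subordinate norms.

\begin{definition}[Cauchy radius]
For nonsingular $A_n$, the Cauchy radius of $\sum_{j=0}^nA_jz^j$ is the largest nonnegative root $\rho$ of $\|A_n^{-1}\|^{-1}x^n=\sum_{j<n}\|A_j\|x^j$. In particular, $\|A_n^{-1}\|\,\|A_j\|\le\rho^{n-j}$ for $j<n$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2.1]{Melman}}]
\label{melman}
Let $r_{ij}$ be the zeros of $q_j$. Suppose that, for $1\le j\le n$, $|q_{j-1}(z)/q_j(z)|\le\sum_i\alpha_{ij}/|z-r_{ij}|$ with $\alpha_{ij}\ge0$ and $\sum_i\alpha_{ij}\le\gamma$. If $A_n$ is nonsingular, then each eigenvalue of $P$ is within $\gamma\rho$ of some $r_{ij}$, where $\rho$ is the Cauchy radius of $\sum A_jz^j$.
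\end{theorem}

From now on $C$ denotes a positive absolute constant, whose value may change between occurrences. Zeros and eigenvalues are counted with multiplicity. The next theorem is Landau's lemma~\cite[\S3.9]{Titchmarsh} combined with Jensen's formula. The one after it is the weak type inequality for logarithmic derivatives; see~\cite[Chapter~1]{Nazarov}.

\begin{theorem}
\label{landaulemma}
Let $G\not\equiv0$ be analytic with $|G|\le e^w|G(\zeta_0)|$ on $|\zeta-\zeta_0|\le1$, where $w\ge1$. Then $G$ has at most $Cw$ zeros $\alpha$ with $|\alpha-\zeta_0|\le1/2$, and for $|\zeta-\zeta_0|\le1/4$ the sum over these zeros satisfies
\[
\Bigl|\frac{G'(\zeta)}{G(\zeta)}-\sum_\alpha\frac1{\zeta-\alpha}\Bigr|\le Cw\;.
\]
\end{theorem}

\begin{theorem}
\label{weaktype}
For complex $\alpha_1,\dots,\alpha_n$ and $y>0$, the set of real $t$ for which $|\sum_j(t-\alpha_j)^{-1}|>y$ has measure at most $Cn/y$.
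\end{theorem}

We write $D=z\,d/dz$, and $\av{g}_x$ for the mean of $g$ over the circle $|z|=e^x$. A power series is \emph{majorized} by another if each of its coefficients is bounded in modulus by the corresponding coefficient of the other.

Section~\ref{mainresult} contains the scalar theorem and its proof. In Section~\ref{examples} we apply it to matrix polynomials and show by examples what cannot be improved.

\section{Main result}
\label{mainresult}

\begin{theorem}
\label{maintheorem}
There is an absolute constant $C_0$ with the following property. Let $p,k\ge1$, let $p<n_1<\dots<n_k$, and let
\[
f(z)=\sum_{j=0}^pa_jq_j(z)+\sum_{i=1}^kb_iq_{n_i}(z)\;,
\]
where $q_j$ is monic of degree $j$ with all its zeros in $|z|\le\sigma$, the $a_j$ and $b_i$ are complex numbers, and $a_p\ne0$. Let $\rho$ be the Cauchy radius of $\sum_{j=0}^pa_jz^j$. Then, for each $J=1,\dots,p$, the polynomial $f$ has at least $p-J+1$ zeros in the disk
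\begin{equation}
\label{maindisk}
|z|\le C_0\left(\rho+\frac{k(\rho+p\sigma)}{J}\right).
\end{equation}
In particular, it has at least $p$ zeros in $|z|\le2C_0k(\rho+p\sigma)$.
\end{theorem}

Monic polynomials of distinct degrees can be completed to a basis by monomials. The case $\rho=0$ therefore has the following form.

\begin{corollary}
\label{sums}
Let $f_0,\dots,f_k$, with $k\ge1$, have pairwise distinct degrees, the smallest being $p\ge1$, and let all their zeros lie in $|z|\le\sigma$. Then $f_0+\dots+f_k$ has a zero in $|z|\le C_0k\sigma$ and at least $p$ zeros in $|z|\le C_0kp\sigma$.
\end{corollary}

In the power basis, $f$ need not have any vanishing coefficient. The following notion takes the place of a nonzero term.

\begin{definition}[Record]
An integer $s$ is a record of the series $\sum c_sz^s$ if $|c_s|>|c_t|$ for all $t>s$.
\end{definition}

In Subsections~\ref{submahler} and~\ref{subgap} we show that a polynomial with few records behaves like a polynomial with few terms. In Subsection~\ref{subproof} we show that $f$, suitably scaled, has few records, and we deduce Theorem~\ref{maintheorem}.

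\subsection{Records and the Mahler measure}
\label{submahler}

For a nonzero Laurent polynomial $F=\sum c_sz^s$, put
\[
U(x)=\max_s\log\bigl(|c_s|e^{sx}\bigr)\;,\qquad\varphi(x)=\av{\log|F|}_x\;.
\]
Let $\nu(x)$ be the largest $s$ at which the maximum is attained. For $x\ge0$ it is a record. Let $N(x)$ be the number of zeros minus the number of poles of $F$ in $|z|\le e^x$. The functions $U$ and $\varphi$ are convex, with right derivatives $\nu$ and $N$.

Let $s_1<\dots<s_K$ be the records of $F$, and put $s_0=-\infty$. We call $g_i=\sum_{s_{i-1}<s\le s_i}c_sz^s$ the \emph{block} of degree $s_i$. No coefficient of $g_i$ exceeds $|c_{s_i}|$ in modulus, because the largest index at which $\max_{t\ge s}|c_t|$ is attained is a record. Hence
\begin{equation}
\label{block}
|g_i(z)|\le2|c_{s_i}z^{s_i}|\qquad(|z|\ge2)\;.
\end{equation}

\begin{theorem}
\label{mahler}
If $F$ has $K$ records, then $\varphi(x)\ge U(x)-CK$ for all $x\ge2$.
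\end{theorem}

With $K$ the number of nonzero terms, this inequality is proved in~\cite{DS} and sharpened in~\cite{AV}. We borrow from~\cite{DS} and~\cite{Nazarov} the idea of removing the terms one at a time, from the outside inwards. Since blocks are not monomials, we remove them by Wronskians, in the manner of Cartan~\cite{Cartan}. All Wronskians are formed with $D$. Two lemmas are needed.

\begin{lemma}
\label{wronskian}
Let $W$ be the Wronskian of $n$ distinct blocks of $F$, and let $\widehat W$ be the Wronskian of their highest terms. Then $|W|\le2^n|\widehat W|$ for $|z|\ge2$, and $\langle\log|W/\widehat W|\rangle_x\ge0$ for all $x$.
\end{lemma}

\prf Let $t_1<\dots<t_n$ be the degrees of the blocks, $t_0=-\infty$, and $V(\mu)=\prod_{i<j}(\mu_j-\mu_i)$. Up to sign, $W$ is the sum of $V(\mu)\prod_ic_{\mu_i}z^{\mu_i}$ over the exponents $\mu_i$ of the respective blocks, and these satisfy $t_{i-1}<\mu_i\le t_i$. The term of highest degree is $\widehat W\ne0$, so the second assertion follows from Jensen's formula. The first follows by taking $w=1/|z|$ in the identity
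\begin{equation}
\label{pieri}
\sum_{t_{i-1}<\mu_i\le t_i}V(\mu)\prod_{i=1}^nw^{t_i-\mu_i}=\frac{V(t)}{(1-w)^n}\qquad(0<w<1)\;,
\end{equation}
all of whose terms are positive.

Identity~(\ref{pieri}) is a form of Pieri's rule. To verify it, note that $\pi_a(t)=\sum_{\mu\le t}w^{t-\mu}\mu^a$ is a polynomial in $t$ of degree $a$ with leading coefficient $1/(1-w)$. The right-hand side is thus $\det(\pi_a(t_i))$, where $1\le i\le n$ and $0\le a<n$. For $i=n,\dots,2$, subtract $w^{t_i-t_{i-1}}$ times row $i-1$ from row $i$. This restricts the sums in row $i$ to $t_{i-1}<\mu\le t_i$, and multilinearity gives the left-hand side. \qed

\begin{lemma}
\label{logder}
Let $H$ be a Laurent polynomial with $\log|H|\le w$ on $e^{x-1}\le|z|\le e^{x+1}$ and $\av{\log|H|}_x\ge-w$, where $w\ge1$. Then $\av{|DH/H|^{1/2}}_x\le C\sqrt w$, and $\av{|DH/H|}_{x'}\le Cw$ for some $x'$ with $|x'-x|\le1/8$.
\end{lemma}

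\prf The nonnegative function $w-\log|H|$ has mean at most $2w$ on $|z|=e^x$. Every segment of length $1/8$ on the line $\operatorname{Re}\zeta=x$ therefore contains a point $\zeta_0$ with $\log|H(e^{\zeta_0})|\ge-Cw$. A bounded number of disks $|\zeta-\zeta_0|\le1/4$ around such points cover the rectangle $|\operatorname{Re}\zeta-x|\le1/8$, $0\le\operatorname{Im}\zeta\le2\pi$. By Theorem~\ref{landaulemma}, on each disk $(DH/H)(e^\zeta)$ differs by at most $Cw$ from a sum $S$ of at most $Cw$ fractions $1/(\zeta-\alpha)$.

By Theorem~\ref{weaktype}, the integral of $|S|^{1/2}$ over the vertical diameter is at most $\int_0^\infty\min(1,Cw/y^2)\,dy\le C\sqrt w$. This gives the first assertion. The area integral of $|S|$ over the disk is at most $Cw$, which gives the second. \qed

\vskip 0.3cm
\noindent{\bf Proof of Theorem~\ref{mahler}.}
Fix $x\ge2$. Renumber the blocks so that $s_K=\nu(x)$ and the distances $d_l=|s_l-s_K|$ are nonincreasing in $l$. As the $s_l$ are distinct integers, $d_l\ge(K-l)/2$. For $0\le l<K$, define the Wronskians
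\[
X_l=W(g_1,\dots,g_l,F)\;,\qquad Y_l=W(g_1,\dots,g_l)\;,
\]
with $X_0=F$ and $Y_0=1$. None vanishes identically, since the blocks are linearly independent. Let $\widehat X_l$ be the highest term of $W(g_1,\dots,g_l,g_K)$, and let $\widehat Y_l$ be that of $Y_l$. On $|z|=e^x$ we have $|\widehat X_l/\widehat Y_l|=e^{U(x)}d_1\cdots d_l$. Put
\[
\lambda_l=\av{\log|\widehat X_l/\widehat Y_l|-\log|X_l/Y_l|}_x\;,\qquad\lambda=\max(K,\lambda_0,\dots,\lambda_{K-1})\;.
\]
Since $\lambda_0=U(x)-\varphi(x)$, it suffices to prove that $\lambda\le CK$. We have $X_{K-1}=W(g_1,\dots,g_K)$, so Lemma~\ref{wronskian} gives $\lambda_{K-1}\le K$. Applied to $Y_l$, the same lemma gives $\langle\log|X_l/\widehat X_l|\rangle_x\ge-\lambda$ for every $l$.

Let $1\le l<K$, and write $X_{l-1}=\sum_{i\ge l}W(g_1,\dots,g_{l-1},g_i)$. For $a<l\le i$ we have $|s_a-s_i|\le2d_a$. On the annulus $e^{x-1}\le|z|\le e^{x+1}$ we also have $|c_{s_i}z^{s_i}|\le e^{d_l}|c_{s_K}z^{s_K}|$ for $i\ge l$. By Lemma~\ref{wronskian},
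\[
|X_{l-1}/\widehat X_{l-1}|\le K4^Ke^{d_l}\qquad\text{and}\qquad|Y_l/\widehat Y_l|\le2^K
\]
on that annulus. Lemma~\ref{logder} thus applies to both quotients with $w=3\lambda+d_l$.

The Wronskian identity $W(Y_l,X_{l-1})=Y_{l-1}X_l$ can be written as
\[
\frac{X_l}{Y_l}=\frac{X_{l-1}}{Y_{l-1}}\,R_l\;,\qquad R_l=\frac{DX_{l-1}}{X_{l-1}}-\frac{DY_l}{Y_l}\;.
\]
The degrees of the monomials $\widehat X_{l-1}$ and $\widehat Y_l$ differ by $d_l$, so $\av{|R_l|^{1/2}}_x\le C(\lambda+d_l)^{1/2}$. By concavity of the logarithm,
\[
\lambda_{l-1}-\lambda_l=\av{\log|R_l|}_x-\log d_l\le\log\frac{C(\lambda+d_l)}{d_l}\le\log\frac{C\lambda}{K-l}\;.
\]
We may take $C\ge1$, so that these upper bounds are nonnegative. Summing them and using $K!\ge(K/e)^K$, we find $\lambda\le K+K\log(C\lambda/K)$. Hence $\lambda/K$ is bounded by an absolute constant. \qed

\subsection{A gap theorem for records}
\label{subgap}

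Estimates of Mahler type for sections of a gap series were used to study its value distribution by Murai~\cite{Murai}. We need a finite statement of this kind, with absolute constants.

\begin{proposition}
\label{gap}
There is an absolute constant $\delta\in(0,1)$ with the following property. Let $L\ge1/\delta$, and let $F$ be a nonzero Laurent polynomial whose records are nonnegative. Suppose that
\[
\sum_{s\ \mathrm{record}}\frac1{s+L}\le\delta\qquad\text{and}\qquad N(17)\le0\;.
\]
Then $\nu(13)\le80L$, and $\av{|DF/F|}_x\le CL$ for some $x\in[5,7]$.
\end{proposition}

\prf Let $\eps>0$ be a small absolute constant, to be fixed in Step~2. Until then, the constants $C$ do not depend on it. Let $K(T)$ be the number of records not exceeding $8T$, and put
\[
\xi(T)=\eps^{-3}\bigl(K(T)/T+T^{-1/2}\bigr)\;.
\]
Call a triple $(y,\eta,T)$ \emph{admissible} if
\[
\xi(T)\le\eta\le1\;,\qquad8\le y\le17-\eta\;,\qquad\nu(x)<2T\ \text{ for }x<y+\eta\;.
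\]

\emph{Step 1: $\log|F|$ is close to $U$.} Fix an admissible triple, and let $z=e^{x+i\theta}$ lie in the band $y-5\eta\le x\le y+\eta/2$. There $x\ge3$ and $0\le\nu(x)<2T$. The number $K=K(T)$ satisfies $1\le K\le\eps^3\eta T$. Write $F=F_1+F_2$, where $F_1$ is the sum of the blocks of degree at most $8T$. Then $F_1$ has $K$ records, and on the band it has the same largest term as $F$.

For every $s$ we have $|c_s|e^{sx}\le e^{U(x+\eta/2)-s\eta/2}\le e^{U(x)+\eta T-s\eta/2}$. Summing over $s>8T$ and using~(\ref{block}) and $\eta^2T\ge\eps^{-6}$, we obtain
\[
|F_2|\le\frac6\eta\,e^{U(x)-3\eta T}\le e^{U(x)-2\eta T}\;,\qquad|F_1|\le2Ke^{U(x)}\;.
\]
By Theorem~\ref{mahler}, the nonnegative function $U+\log(2K)-\log|F_1|$ has mean at most $C\eps^3\eta T$ on each circle of the band. Hence $\log|F_1|\ge U-\eps\eta T/2$ outside a set of $\theta$ of measure at most $C\eps^2$. Since $\eps\eta T\ge\eps^{-2}K$, it follows for small $\eps$ that the function
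\[
v(x,\theta)=U(x)+\eps\eta T-\log|F(e^{x+i\theta})|
\]
is nonnegative on the band, and that on each circle $v\le2\eps\eta T$ outside a set of measure at most $C\eps^2$. Call a point \emph{good} if $v\le2\eps\eta T$ there, and \emph{bad} otherwise.

Put $Z'=N(y+\eta/4)-N(y-4\eta)$, and consider the rectangle
\[
Q=(y-4\eta,\,y+\eta/4)\times(\theta_0-\pi\eta,\,\theta_0+\pi\eta)\;.
\]
Averaged over $\theta_0$, the bad area in $Q$ is at most $C\eps^2\eta^2$, and the number of zeros of $F(e^{x+i\theta})$ in $Q$ is at most $\eta Z'$. Choose $\theta_0$ so that neither quantity exceeds three times its average.

Divide $Q$ into at most $C\eps^{-2}$ congruent rectangles, each of diameter at most $C\eps\eta$ and of area larger than the total bad area in $Q$. Each of them lies in a disk of radius $C\eps\eta$ centered at a good point. For small $\eps$ this disk lies in the band. Since $\log|F|$ is subharmonic and $U$ has Lipschitz constant $2T$, the mean of $v$ over the disk is at most $C\eps\eta T$. Adding over the disks gives
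\begin{equation}
\label{L1}
\iint_Qv\,dx\,d\theta\le C\eps\eta^3T\;.
\end{equation}

\emph{Step 2: two consequences.} Suppose first that $\eta=1$, so that $Q$ spans a full period in $\theta$. The mean $\bar v=U-\varphi+\eps T$ of $v$ over $\theta$ is nonnegative. Its derivative is $\nu-N$, where $\nu\ge0$ and $-N\ge0$. This derivative is at least $\nu(y)$ to the right of $y$ and at least $-N(y)$ to the left of $y$. By~(\ref{L1}), $\nu(y)-N(y)\le C\eps T$.

For general $\eta$, take a smooth function $\psi\ge0$ with compact support in $Q$, equal to $1$ on $[y-3\eta,y]\times[\theta_0-\eta,\theta_0+\eta]$, with $\psi\le1$ and $|\Delta\psi|\le C\eta^{-2}$. As a distribution, $\Delta U=d\nu(x)\,d\theta$ is the sum of $\Delta v$ and $2\pi$ times the counting measure of the zeros. Testing against $\psi$ and using~(\ref{L1}) gives
\[
2\eta\bigl(\nu(y)-\nu(y-3\eta)\bigr)\le C\eps\eta T+6\pi\eta Z'\;.
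\]
We now fix $\eps$ so small that Step~1 is valid and every admissible triple satisfies
\begin{align}
\nu(y)-N(y)&\le T/80\qquad\text{if }\eta=1\;,\label{global}\\
\nu(y)-\nu(y-3\eta)&\le T/80+10Z'\;.\label{local}
\end{align}

\emph{Step 3: bounding $\nu$.} Put $Z=-N(8)\ge0$ and $T_j=40(L+Z)2^j$ for $j\ge0$. For a record $s$, the sum of $1/T_j$ over all $j$ with $8T_j\ge s$ is at most $2/\max(L,s/8)\le18/(s+L)$. Therefore
\[
\sum_{j\ge0}\xi(T_j)\le\eps^{-3}\bigl(18\delta+\sqrt\delta\bigr)\le\frac12\;,
\]
where we choose $\delta$ so that the last inequality holds.

We claim that $\nu(13)<T_0$. If not, $[13,17)$ is the union of the consecutive, possibly empty, half-open intervals
\[
I_j=\{x\in[13,17):T_j\le\nu(x)<2T_j\}\qquad(j\ge j_0)\;,
\]
where $13\in I_{j_0}$. Let $\eta_j$ be the length of $I_j$. If $I_j$ is not empty, let $y_j$ be its left endpoint, so that $\nu(y_j)\ge T_j$.

Every $\eta_j$ is less than $1$, since otherwise $(y_j,1,T_j)$ would be admissible and would violate~(\ref{global}). Moreover,
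\begin{equation}
\label{lengths}
\eta_j\le\xi(T_j)+\eta_{j-1}/2\qquad(j\ge j_0+2)\;.
\end{equation}
Indeed, if~(\ref{lengths}) fails, then $(y_j,\eta_j,T_j)$ is admissible and $y_j-3\eta_j<y_j-\eta_{j-1}$. Because $j\ge j_0+2$, we have $\nu<T_{j-1}$ everywhere to the left of $y_j-\eta_{j-1}$. The left-hand side of~(\ref{local}) then exceeds $T_j/2$. This is impossible, since $Z'\le N(17)-N(8)\le Z\le T_j/40$.

Summing~(\ref{lengths}) gives $\sum_{j\ge j_0+2}\eta_j\le1+\eta_{j_0+1}<2$. The total length of the intervals is then less than $4$, and this contradiction proves the claim.

It follows that $(8,1,T_0)$ is admissible. By~(\ref{global}), $Z\le T_0/80=(L+Z)/2$. Thus $Z\le L$ and $\nu(13)<T_0\le80L$. For this triple $\bar v$ is nondecreasing, so~(\ref{L1}) gives $U(6)-\varphi(6)\le CL$. Also, $v\ge0$ gives $\log|F|\le U(6)+CL$ for $e^5\le|z|\le e^7$. Lemma~\ref{logder}, applied to $e^{-U(6)}F$, completes the proof. \qed

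\vskip 0.3cm
Fej\'er~\cite{Fejer} and Biernacki~\cite{Biernacki} showed that a transcendental entire function takes every value infinitely often if $\sum1/s$, taken over the positive exponents of its nonzero terms, converges. Although we do not need it below, we note that only the records matter.

\begin{corollary}
Let $g$ be a transcendental entire function. If $\sum1/s<\infty$ over the positive records of its Taylor series, then $g$ takes every complex value infinitely often.
\end{corollary}

\prf Adding a constant does not change the positive records, so it suffices to exclude that $g$ has a finite number $d$ of zeros. For $r\ge1$ the records of $g(rz)$ are among those of $g$. The smallest of them, $s_r$, is the index of a largest term, and it tends to infinity with $r$. Cut the series of $g(rz)$ at a record so large that, by Hurwitz's theorem, the section has at most $d$ zeros in $|z|\le e^{17}$. For large $r$, Proposition~\ref{gap} applies to $z^{-d}$ times this section with $L=1/\delta$. It gives $s_r-d\le80/\delta$, a contradiction. \qed

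\subsection{Proof of the main theorem}
\label{subproof}

Let $f=\sum c_sz^s$ be as in Theorem~\ref{maintheorem}, and put $E=\{p,n_1,\dots,n_k\}$. For $s<t$, let $\kappa(s,t)$ be the number of elements of $E$ in $(s,t]$, and define
\[
\beta(s,t)=\rho+\frac{e\sigma t\,\kappa(s,t)}{t-s}\;.
\]
We shall use twice the inequality
\begin{equation}
\label{factorial}
t!/s!\ge(t/e)^{t-s}\qquad(0\le s\le t,\ t\ge1)\;.
\end{equation}
It holds because the geometric mean of $s+1,\dots,t$ is at least that of $1,\dots,t$.

\begin{lemma}
\label{domination}
If $s\ge0$ and $s\notin E$, then $\displaystyle|c_s|\le\sum_{t\in E,\ t>s}\beta(s,t)^{t-s}|c_t|$.
\end{lemma}

\prf Write $f=\sum_{u\in E}\gamma_uf_u$, where $f_p=a_p^{-1}\sum_{j\le p}a_jq_j$ and $f_u=q_u$ for $u>p$. Let $f_{u,s}$ be the coefficient of $z^s$ in $f_u$. Then
\[
c_s=\sum_{u\in E,\ u>s}f_{u,s}\gamma_u\quad(s\notin E)\;,\qquad\gamma_t=c_t-\sum_{u\in E,\ u>t}f_{u,t}\gamma_u\quad(t\in E)\;.
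\]
Repeated substitution expresses $c_s$ as the sum of $\pm f_{t_1,s}f_{t_2,t_1}\cdots f_{t_l,t_{l-1}}c_{t_l}$ over all chains $s<t_1<\dots<t_l$ with $t_i\in E$.

Fix the endpoint $t=t_l$, and put $j=t-s$ and $\kappa=\kappa(s,t)$. For $u\in E$ with $u\le t$, the polynomial $w^uf_u(1/w)$ has constant term $1$. It is majorized by $e^{t\sigma w}$ if $u\ne p$, and by $e^{t\sigma w}/(1-\rho w)$ if $u=p$. Consider the product of these polynomials over $u\in E\cap(s,t]$. Distinct chains correspond to distinct terms in the expansion of its coefficient of $w^j$, with each $u$ outside the chain contributing its constant term. The sum of $|f_{t_1,s}\cdots f_{t_l,t_{l-1}}|$ over the chains is thus at most the coefficient of $w^j$ in $e^{\kappa t\sigma w}/(1-\rho w)$. By~(\ref{factorial}), this coefficient is
\[
\sum_{i=0}^j\rho^{j-i}\frac{(\kappa t\sigma)^i}{i!}\le\sum_{i=0}^j\binom ji\rho^{j-i}\Bigl(\frac{e\kappa t\sigma}j\Bigr)^i=\beta(s,t)^j\;,
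\]
as required. \qed

\vskip 0.3cm
\noindent{\bf Proof of Theorem~\ref{maintheorem}.}
If $\rho=\sigma=0$, then $z^p$ divides $f$ and there is nothing to prove. Otherwise, put $d=p-J$ and $M=(k+1)p/J$. Replacing $f(z)$ by $f(rz)$ and $q_j(z)$ by $r^{-j}q_j(rz)$ divides $\rho$ and $\sigma$ by $r$. We may therefore assume that
\begin{equation}
\label{normal}
\rho\Bigl(1+\frac{k+1}J\Bigr)+\sigma M=\vartheta\;,
\end{equation}
where $\vartheta\le\delta/44$ is a positive absolute constant to be chosen at the end. We suppose that $f$ has at most $d$ zeros in $|z|\le e^{17}$ and derive a contradiction. This proves the theorem with $C_0=2e^{17}/\vartheta$.

\emph{Step 1: $f$ has few records.} Let $s\notin E$ be a record. By Lemma~\ref{domination}, some $t\in E$ with $t>s$ has $\beta(s,t)>1/2$, since otherwise $|c_s|\le\sum_t2^{s-t}|c_t|<|c_s|$. As $\rho\le1/4$, this gives $t-s<4e\sigma t\,\kappa(s,t)$. From $t\ge p$ we have $t\le(p/J)(t-d)$, and so
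\[
t-s<11\vartheta\,\frac{\kappa(s,t)}{k+1}\,(t-d)\le\frac{t-d}2\;.
\]
Consequently $s-d>(t-d)/2>0$, and
\[
\sum_{s\le u<t}\frac1{u-d}\le22\vartheta\,\frac{\kappa(s,t)}{k+1}\;.
\]
Take the smallest record $s\notin E$ together with its $t$, then the smallest record outside $E$ beyond that $t$, and so on. The intervals $[s,t)$ so obtained cover the records outside $E$. The intervals $(s,t]$ are disjoint, so their numbers $\kappa(s,t)$ add up to at most $k+1$. With $L=2(k+1)/\delta$, we conclude that all records of $f$ exceed $d$ and that
\[
\sum_{s\ \mathrm{record}}\frac1{s-d+L}\le22\vartheta+\frac{k+1}L\le\delta\;.
\]

\emph{Step 2: the factor containing the large zeros.} Proposition~\ref{gap} applies to $F=z^{-d}f$. It provides a radius $r\in[e^5,e^7]$ such that the mean of $|Df/f-d|$ on $|z|=r$ is at most $A=C(k+1)$, where $C$ does not depend on $\vartheta$. In particular, $f$ has no zero on this circle. Write
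\[
f=gh\;,\qquad h(z)=\prod_{|\zeta|>r}(1-z/\zeta)\;,
\]
where $\zeta$ runs through zeros of $f$. Then $g$ is a polynomial of degree at most $d$. For $j\ge1$, the coefficient of $z^j$ in the Laurent series of $Df/f$ on $|z|=r$ is $-\sum_{|\zeta|>r}\zeta^{-j}$. These power sums therefore have modulus at most $A$, and both $h$ and $1/h$ are majorized by $(1-z)^{-A}$. Their $j$th Taylor coefficients are thus bounded in modulus by $H_j$, where
\[
H_0=1\;,\qquad H_j=\bigl(e(A+j)/j\bigr)^j\quad(j\ge1)\;.
\]

\emph{Step 3: a weighted norm.} Define
\[
\tau_t=\rho+\sigma\min(t,M)\;,\qquad\omega_t=\prod_{u=1}^t(75\tau_u)\;,\qquad\Bigl\|\sum\alpha_sz^s\Bigr\|=\max_s|\alpha_s|\,\omega_s\;.
\]
We shall show that $|c_s|\,\omega_s\le\|f\|/2$ for every $s$, which is absurd.

First let $s\le p-J/2$, so that $s\notin E$, and let $t\in E$. Then $t/(t-s)\le1+2p/J\le3p/J$ and $\kappa(s,t)\le\min(t-s,k+1)$. Hence $\beta(s,t)\le\rho+3e\sigma\min(t,M)\le9\tau_t$. Since $\tau_u\ge(u/t)\tau_t$ for $u\le t$, inequality~(\ref{factorial}) gives
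\[
\omega_t/\omega_s\ge(75\tau_t/e)^{t-s}\ge\bigl(3\beta(s,t)\bigr)^{t-s}\;.
\]
By Lemma~\ref{domination}, $|c_s|\,\omega_s\le\|f\|\sum_{j\ge1}3^{-j}=\|f\|/2$.

For the remaining coefficients we use the factorization. By~(\ref{normal}) and $k+1\le M$,
\[
(k+1+j)\,\tau_{p+j}\le\rho(k+1+j)+\sigma(k+1)(p+j)+\sigma Mj\le3\vartheta(J+j)\;.
\]
For $u\le d$ and $j\ge1$ we have $\omega_{u+j}/\omega_u\le(75\tau_{p+j})^j$. With $\mu=C\vartheta$, it follows that
\begin{equation}
\label{multiplier}
H_j\,\frac{\omega_{u+j}}{\omega_u}\le\mu^j\Bigl(1+\frac Jj\Bigr)^j\le e^J\mu^j\;.
\end{equation}
The final bound also holds for $j=0$. Choose $\vartheta$ so small that $e^2\sqrt\mu\le1/8$.

Since $g=f\cdot(1/h)$ has degree at most $d$, inequality~(\ref{multiplier}) gives $\|g\|\le2e^J\|f\|$. If $s>p-J/2=d+J/2$, then the coefficient $c_s$ of $gh$ involves only coefficients of $h$ of index $j>J/2$. Using~(\ref{multiplier}) again, we obtain
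\[
|c_s|\,\omega_s\le2e^J\mu^{J/2}\|g\|\le4\bigl(e^2\sqrt\mu\bigr)^J\|f\|\le\|f\|/2\;.
\]
This completes the proof. \qed

\vskip 0.5cm
Theorem~\ref{maintheorem} gives a radius independent of the degrees $n_i$ for every Newton basis with bounded complex nodes. It does the same for the orthogonal polynomials of every measure with infinite compact support in the plane, because their zeros lie in the convex hull of the support. Unlike Theorem~\ref{melman}, it also allows the zeros of each $q_j$ to be placed in the disk independently of those of the other basis polynomials.

The degrees in Corollary~\ref{sums} must be distinct, as $(z^n+1)-z^n$ shows. For the Hermite and Laguerre bases, $\sigma$ grows with $n_k$, so the theorem does not give a radius independent of the degrees there. The constant $C_0$ could be extracted from the proof, but it would be very large, and we have not computed it.

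\section{Examples}
\label{examples}

We begin with two classes of matrix polynomials to which Theorem~\ref{maintheorem} extends, and then test the sharpness of our results.

\subsection{Matrix polynomials}

Let $p$, $k$, the degrees $n_i$ and the basis be as in Theorem~\ref{maintheorem}. Consider the $m\times m$ matrix polynomial
\[
P(z)=P_0(z)+\sum_{i=1}^kB_iq_{n_i}(z)\;,\qquad P_0(z)=\sum_{j=0}^pA_jq_j(z)\;,
\]
where $A_p$ is nonsingular. The matrices $B_i$ may be singular, and their norms are unrestricted. Let $\rho$ be the Cauchy radius of $\sum_{j\le p}A_jz^j$, and let $R\ge\sigma$ be an upper bound for the moduli of the eigenvalues of $P_0$.

When Theorem~\ref{melman} applies to $P_0$, one can take $R=\sigma+\gamma\rho$. One can always take $R=2(\rho+p\sigma)$. Indeed, the coefficient of $z^{p-j}$ in $A_p^{-1}P_0$ is bounded in norm by the coefficient of $w^j$ in $e^{p\sigma w}/(1-\rho w)$, and hence by $(\rho+p\sigma)^j$.

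\begin{theorem}
\label{matrix}
\begin{itemize}
\item[(a)] If the $A_j$ and $B_i$ are simultaneously triangularizable, in particular if they commute, then $P$ has at least $m(p-J+1)$ eigenvalues in the disk~(\ref{maindisk}) for each $J=1,\dots,p$.
\item[(b)] Suppose that the sums $\alpha_1n_1+\dots+\alpha_kn_k$ belonging to distinct tuples of nonnegative integers with $\alpha_1+\dots+\alpha_k\le m$ always differ by more than $mp$. Then, for arbitrary $B_i$, we have $\det P\not\equiv0$, and $P$ has at least $mp$ eigenvalues in
\[
|z|\le C_0\,(mp)^2\binom{m+k}kR\;.
\]
\end{itemize}
\end{theorem}

\prf (a) After triangularization, $\det P$ is the product of the $m$ diagonal entries. Each entry has the form in Theorem~\ref{maintheorem}, with $a_j$ an eigenvalue of $A_j$. Since $|a_j|\le\|A_j\|$ and $|a_p|\ge\|A_p^{-1}\|^{-1}$, the corresponding Cauchy radius is at most $\rho$.

(b) Multilinearity of the determinant gives
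\[
\det P=\det P_0+\sum_{1\le\alpha_1+\dots+\alpha_k\le m}d_\alpha(z)\,q_{n_1}^{\alpha_1}\cdots q_{n_k}^{\alpha_k}\;,
\]
where each $d_\alpha$ is a polynomial of degree at most $(m-1)p$. The sum is a linear combination of at most $mp\binom{m+k}k$ polynomials $z^jq_{n_1}^{\alpha_1}\cdots q_{n_k}^{\alpha_k}$ with $0\le j<mp$. By hypothesis, their degrees are distinct and exceed $mp$, the degree of $\det P_0$. Their zeros and those of $\det P_0$ lie in $|z|\le R$. The conclusion is immediate if the sum vanishes, and otherwise it follows from Corollary~\ref{sums}. \qed

\subsection{Extremal examples}

\noindent{\bf Example 1.} We show that the radius for $p$ zeros in Theorem~\ref{maintheorem} has the correct order in all four parameters. As in the work of Fej\'er and Van Vleck, the examples have a zero of multiplicity $k+1$.

For $\rho>0$, consider $z^{p-1}\bigl(1+z/((k+1)\rho)\bigr)^{k+1}$ in the power basis. Its terms of degree at most $p$ have Cauchy radius $\rho$, it has $k$ further terms, and its $p$th smallest zero has modulus $(k+1)\rho$.

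Next take $\sigma=1$, $q_p=(z+1)^p$ and $q_j=z^j$ for $j\ne p$. The coefficient of $z^p$ in $(z+1)^p(1+uz)^{-k-1}$ is
\[
G(u)=\sum_{j=0}^p\binom pj\binom{k+j}j(-u)^j={}_2F_1(-p,k+1;1;u)\;.
\]
For $p\le k$ this is the Jacobi polynomial $P_p^{(0,k-p)}(1-2u)$. For $p>k$, Euler's transformation shows that it equals $(1-u)^{p-k}P_k^{(0,p-k)}(1-2u)$. In both cases its zeros $u_1,\dots,u_p$ are positive. Its first three coefficients give
\[
\sum u_i^{-1}=p(k+1)\;,\qquad\sum u_i^{-2}=p^2(k+1)^2-2\binom p2\binom{k+2}2\ge\frac{p^2k(k+1)}2\;,
\]
so the smallest zero $u$ satisfies $1/u\ge kp/2$.

For this $u$, let $g$ be the Taylor polynomial of order $p$ of $(z+1)^p(1+uz)^{-k-1}$. Its degree is at most $p-1$. Then
\[
g(z)(1+uz)^{k+1}=q_p(z)+b_1z^{p+1}+\dots+b_kz^{p+k}
\]
has $\rho=0$ and fewer than $p$ zeros in $|z|<kp/2$. Scaling gives the same example for any $\sigma>0$.

Let $R^*$ be the smallest radius that encloses $p$ zeros of every $f$ in Theorem~\ref{maintheorem}, for given $p$, $k$, $\sigma$ and Cauchy radius at most $\rho$. The two examples give $R^*\ge\max(k\rho,kp\sigma/2)$, and therefore
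\[
\tfrac13\,k(\rho+p\sigma)\le R^*\le2C_0\,k(\rho+p\sigma)\;.
\]

\vskip 0.2cm
\noindent{\bf Example 2.} For $k=1$, the hypothesis of Theorem~\ref{matrix}(b) reads $n_1>mp$. It cannot be weakened to $n_1\ge mp$. The matrix polynomial
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix}+\begin{pmatrix}0&1\\1&0\end{pmatrix}z+\begin{pmatrix}1&0\\0&0\end{pmatrix}z^2
\]
has $m=2$, $p=1$ and $n_1=2$. Its determinant is $1$, so it has no finite eigenvalue.

\vskip 0.2cm
\noindent{\bf Example 3.} In the power basis, the condition $n_1>mp$ suffices in Theorem~\ref{matrix}(b) for every $k$, because monomials of equal degree can be combined in the proof. In other bases, a large gap is no substitute for the additive condition. Let $U_n$ be the Chebyshev polynomials of the second kind, and for $n\ge3$ put
\[
P(z)=zI+t\begin{pmatrix}U_n(z)&U_{n-1}(z)\\U_{n+1}(z)&U_n(z)\end{pmatrix}.
\]
In the basis $q_j=2^{-j}U_j$ we have $\sigma=1$, $p=1$, $\rho=0$ and $k=3$, and $n_1=n-1$ is as large as we please. Since $U_n^2-U_{n-1}U_{n+1}=1$,
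\[
\det P(z)=z^2+2tzU_n(z)+t^2\;,
\]
and all eigenvalues tend to infinity with $t$. The cancellation is made possible by the relation $(n-1)+(n+1)=n+n$ among the degrees.

\vskip 0.5cm
\noindent{\bf Summary}
\newline
The Landau--Montel theorem holds in every basis with bounded zeros, and we have determined the best radius for $p$ zeros over this class up to an absolute factor. The proof shows that a sparse expansion in such a basis has few records in the power basis, and that records can replace nonzero terms in the classical estimates for sparse polynomials. For matrix polynomials the conclusion persists when the coefficients are simultaneously triangularizable or the degrees are additively separated, but not in general. Finding a value of $C_0$ small enough for numerical use remains open.

\end{document}
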